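\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cube}{\mathsf{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\teta}{\widetilde{\eta}}

\title{Instance-Optimal Distributional Reinforcement Learning\\ with Adaptive Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning algorithms store each return distribution with a limited number of atoms, and project back to that size after every update. The known error bounds for categorical and quantile projections lose a polynomial factor in the effective horizon, and the categorical approach also needs a support fixed in advance. We show that both costs can be avoided. We introduce a projection that preserves moments on adaptively chosen cells. With this projection, temporal-difference learning and Q-learning are asymptotically as accurate as the \emph{best} $k$-atom approximation to the true return distributions, up to any prescribed additive tolerance. The number of atoms needed is $k$ times two logarithmic factors, and the horizon, the range of returns and the tolerance appear only inside these logarithms. The guarantee holds for the Cram\'er distance and for every Wasserstein distance of finite order, and the optimal policy is preserved. The Wasserstein guarantee extends to vector-valued rewards. The proof replaces contraction by a deterministic comparison across scales, which shows that projection errors barely accumulate.
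\end{abstract}

\section{INTRODUCTION}

Distributional reinforcement learning (RL) estimates the law of an agent's random return, where classical value-based methods estimate only its mean \citep{BDM17}. An exact distributional Bellman update increases the number of atoms in an estimate. A practical algorithm must therefore follow each update with a projection onto distributions of bounded size. The projected estimate supplies the targets for later updates, so the error of one projection is passed on to many others.

\citet{R18} analysed this process for categorical distributional RL (CDRL), in which every estimate lives on a grid of $K$ points chosen in advance. They proved that sample-based evaluation and control converge under mixture updates, and that the optimal policy is preserved. For a uniform grid covering a return range of length $B$, they bounded the squared Cram\'er error of the limit by
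\begin{equation}\label{eq:old}
\frac{1}{1-\gamma}\cdot\frac{B}{K-1}\,,
\end{equation}
where $\gamma$ is the discount factor. The second factor is the cost of using a fixed grid, and the first is the cost of bootstrapping. They suggested adapting the support to the returns as a way to do better.

Quantile methods move their atoms \citep{D18}, but they do not preserve the mean, and their Wasserstein error bound again contains the factor $1/(1-\gamma)$ \citep{R24a}. Other movable supports have been studied for dynamic programming \citep{GNS24} and for vector-valued rewards \citep{W24}. These analyses also add up the errors of successive projections along a contraction. Moments can be propagated with no error at all \citep{S82,R19}, but this does not by itself give an economical approximation of the distribution. The sampling error of categorical and quantile methods is now well studied \citep{R24b,PZZ24,KH26,CLPZ26}. Our concern is the error that remains when data are unlimited and atoms are not.

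The natural benchmark is the best $k$-atom approximation of each true return distribution, with locations and weights chosen in full knowledge of that distribution. We show that a bootstrapping algorithm can match it. Write $e_k(\eta_\pi^u)$ for the least squared Cram\'er error attainable with $k$ atoms at the state-action pair $u$. For a resolution $h_0$, our algorithm stores
\[
K=O\Big(k\,\log\frac{4B}{h_0}\,\log\frac{4B}{(1-\gamma)h_0}\Big)
\]
atoms per pair, and its estimates $\eta_t$ satisfy, almost surely,
\begin{equation}\label{eq:new}
\limsup_{t\to\infty}\ \max_u\ \ell_2^2(\eta_t^u,\eta_\pi^u)\ \le\ \max_u\ e_k(\eta_\pi^u)+Kh_0\,.
\end{equation}
This holds in every finite Markov decision process with bounded rewards (Theorems~\ref{thm:eval} and~\ref{thm:control}). We also prove a version that holds separately at each pair and each time step, for arbitrary data and step sizes (Theorem~\ref{thm:oracle}). Both results have analogues for all Wasserstein distances of finite order. To our knowledge, they are the first guarantees that compare a projected distributional RL algorithm with the best finitely supported approximation without a polynomial loss in the horizon.

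The projection is assembled from known parts. Refining a dyadic partition until each cell is light goes back to \citet{BS67}. It underlies the q-digest \citep{SBAS04}, a quantile summary whose error does not grow when summaries are merged \citep{A13}. That property relies on all summaries sharing one dyadic grid, which the shifts and scalings of a Bellman update destroy. Reducing a measure on small patches while keeping its local moments is the recombination method of \citet{LL12}. Our transport estimate adapts the dyadic coupling of \citet{DSS13}. The new step is Proposition~\ref{prop:track}, which shows that the combination remains accurate under any sequence of Bellman updates, with no smoothness assumption on the distributions.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:algorithm} describes the algorithms. Section~\ref{sec:analysis} explains why the usual tools cannot give \eqref{eq:new}, and then develops the results that do. Full proofs are in the appendix.

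\section{BACKGROUND}\label{sec:background}

\subsection{Markov decision processes and return distributions}

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and put $\cU=\mathcal X\times\mathcal A$. A kernel $P(\dd r,x'\,|\,u)$ gives the joint law of the reward and next state. Rewards lie in a bounded subset of $\R^m$, which carries the maximum norm. The usual case is $m=1$. Fix $\gamma\in(0,1)$. For a stationary policy $\pi$, let $\eta_\pi^u$ be the law of $\sum_{t\ge0}\gamma^tR_t$ when the first state-action pair is $u$. With $f_{r,\gamma}(y)=r+\gamma y$, the collection $\eta_\pi$ is the fixed point of the distributional Bellman operator
\[
(\cT^\pi\eta)^u=\int\sum_{a'}\pi(a'|x')\,(f_{r,\gamma})_\#\eta^{(x',a')}\,P(\dd r,x'\,|\,u)\,,
\]
where $\#$ denotes pushforward and the integral includes the sum over $x'$.

Fix a closed cube $\cZ$ of side $B>0$ that contains the supports of the initial estimates and the points $r/(1-\gamma)$ for all possible rewards $r$. Each $f_{r,\gamma}$ maps $\cZ$ into itself. The algorithms do not use $\cZ$, and choosing their parameters requires only an upper bound on $\log B$. We write $\nu g=\int g\,\dd\nu$, and $|\nu|$ for the number of atoms of a finitely supported $\nu$. When $m=1$, $F_\nu$ is the distribution function of $\nu$.

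\subsection{Measuring approximation error}

The Cram\'er distance and the $p$-Wasserstein distance are given by
\[
\ell_2^2(\mu,\nu)=\int_\R(F_\mu(z)-F_\nu(z))^2\,\dd z\,,\qquad
d_p^p(\mu,\nu)=\inf_{Y\sim\mu,\;Y'\sim\nu}\mathbb E\|Y-Y'\|^p\,.
\]
We treat two settings together. In the \emph{Cram\'er setting}, $m=1$ and $\cD=\ell_2^2$. In the \emph{Wasserstein setting}, $m\ge1$, $1\le p<\infty$ and $\cD=d_p^p$.

\begin{definition}
The best $k$-atom error of a distribution $\mu$ is
\[
e_k(\mu)=\inf\{\cD(\mu,\nu):\ \nu\text{ is a probability distribution with }|\nu|\le k\}\,.
\]
\end{definition}

Constants $C,C_0,C_1,\dots$ depend only on $m$ and $p$, and are absolute in the Cram\'er setting. The value of $C$ may change between occurrences.

\subsection{Unprojected updates}

Every update we consider has the form
\begin{equation}\label{eq:update}
(\cM_t\eta)^u=(1-\alpha_t(u))\,\eta^u+\alpha_t(u)\int(f_{r,\gamma})_\#\eta^{u'}\,P_t(\dd r,u'\,|\,u)\,.
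\end{equation}
Here $\alpha_t(u)\in[0,1]$, and $P_t(\cdot\,|\,u)$ is a distribution over possible rewards and next pairs. Taking $\alpha_t\equiv1$ and the true kernel gives $\cM_t=\cT^\pi$. Taking $P_t$ to be a point mass at a sampled transition gives the unprojected form of the mixture update of \citet{R18}. Mini-batches, replayed data and empirical models also fit \eqref{eq:update}.

We call $\mu_{t+1}=\cM_t\mu_t$ the \emph{unprojected iterates}. They are what an algorithm with unlimited memory would compute from the same data.

\section{ADAPTIVE POLICY EVALUATION AND ADAPTIVE Q-LEARNING}\label{sec:algorithm}

Algorithm~\ref{alg:main} gives the sample-based update. It forms the unprojected mixture, chooses cells suited to that mixture, and reduces the number of atoms in each cell. For a general update \eqref{eq:update}, we set $\teta_{t+1}=\cM_t\eta_t$ and project in the same way at every pair with $\alpha_t(u)>0$. The initial estimates are Dirac measures.

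\begin{algorithm}[ht]
\caption{Adaptive-support update with degree $n$, budget $K$ and finest resolution $h_0$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Observe a transition $(u_t,r_t,x_{t+1})$
\IF{policy evaluation}
\STATE Draw $a'\sim\pi(\cdot|x_{t+1})$
\ELSIF{Q-learning}
\STATE Let $a'$ maximise the mean of $\eta_t^{(x_{t+1},a')}$, with ties broken by a fixed rule
\ENDIF
\STATE $\teta\leftarrow(1-\alpha_t(u_t))\,\eta_t^{u_t}+\alpha_t(u_t)\,(f_{r_t,\gamma})_\#\eta_t^{(x_{t+1},a')}$
\STATE $h\leftarrow$ the least element of $\{h_0,2h_0,4h_0,\dots\}$ with $N\cdot M_h(\teta)\le K$\label{line:h}
\STATE $\eta_{t+1}^{u_t}\leftarrow\Pi_{\theta_h}\teta$, and leave the other pairs unchanged
\end{algorithmic}
\end{algorithm}

\subsection{Choice of cells}

A dyadic cube is a set $I=2^j(i+[0,1)^m)$ with $j\in\mathbb Z$ and $i\in\mathbb Z^m$. We write $|I|=2^j$ for its side, and $3I$ for the union of $I$ and its $3^m-1$ neighbours of the same side.

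\begin{definition}
A \emph{threshold} is a non-increasing function $\theta:(0,\infty)\to(0,\infty)$ with $\theta(s)\ge1$ for small $s$ and $\theta(s)<1$ for large $s$. Given a compactly supported distribution $\nu$, a dyadic cube $I$ is \emph{heavy} if $\nu(3I)>\theta(|I|)$, and \emph{light} otherwise. The \emph{cells} of $\nu$ are the maximal light cubes.
\end{definition}

The parent of a heavy cube is heavy. Among the cubes containing a given point, all small ones are light and all large ones are heavy. The cells therefore partition $\R^m$. Their sides are bounded below, so only finitely many of them have positive mass.

\subsection{Projection within cells}

Fix a degree $n\ge1$ and let $N=\binom{n+m}{m}$, so that $N=n+1$ for scalar rewards. We use the following classical fact \citep{R57,BT06}. Given a finite measure on a set and an $N$-dimensional space of integrable functions, some non-negative measure with at most $N$ atoms in that set has the same integrals on that space.

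The projection $\Pi_\theta\nu$ is obtained by applying this fact in each cell $I$. The restriction of $\nu$ to $I$ is replaced by at most $N$ atoms in $I\cap\operatorname{supp}\nu$, keeping the integral of every polynomial of degree at most $n$. A restriction that already has at most $N$ atoms is left alone. Any measurable rule with these properties may be used.

The result is a probability distribution with the same mean as $\nu$. For finitely supported $\nu$, atoms can be removed one at a time by solving linear systems with $N$ equations, as in the proof of Carath\'eodory's theorem.

\subsection{Choice of threshold}

A \emph{resolution} $h$ is an integer power of two. Define
\begin{align*}
\theta_h(s)&=(h/s)^{1/2}, & \tau_h&=h &&\text{in the Cram\'er setting,}\\
\theta_h(s)&=(h/s)^{p}, & \tau_h&=h^p &&\text{in the Wasserstein setting.}
\end{align*}
Moving mass $\theta_h(s)$ through a distance $s$ costs $\tau_h$ in either setting, so $\tau_h$ acts as the price of a cell. Let $M_h(\nu)$ be the number of cells of positive mass under $\theta_h$. Then $|\Pi_{\theta_h}\nu|\le NM_h(\nu)$.

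The \emph{fixed-resolution} algorithm always uses the same $h$. The \emph{fixed-budget} algorithm chooses $h$ as in line~\ref{line:h}, and never keeps more than $K$ atoms per pair after an update. Cells have side at least $h$, so $M_h(\nu)\le2^m$ when $h\ge B$ and $\nu$ is supported on $\cZ$. Hence, if $K\ge2^mN$ and $h_0\le2B$, line~\ref{line:h} returns some $h\le2B$.

\section{CONVERGENCE ANALYSIS}\label{sec:analysis}

We first identify the obstacles to a bound such as \eqref{eq:new}. Section~\ref{sec:track} then compares the projected and unprojected iterates locally, and Section~\ref{sec:oracle} turns this into a comparison with the best approximation. These steps are deterministic. Sampling enters only in Section~\ref{sec:sa}.

\subsection{Contraction and monotonicity}

The analysis of \citet{R18} rests on two properties of the categorical projection. It is a non-expansion in $\ell_2$, and it is monotone for stochastic dominance, meaning that $F_\nu\ge F_{\nu'}$ implies $F_{\Pi\nu}\ge F_{\Pi\nu'}$. Either property forces a projection to distort some very simple distribution.

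\begin{proposition}\label{prop:barrier}
Let $\Pi$ map distributions on $[0,1]$ to distributions on $[0,1]$ with at most $K$ atoms. If $\Pi$ is a non-expansion in $\ell_2$, or is monotone, then some $\nu$ with at most two atoms satisfies
\[
\ell_2(\Pi\nu,\nu)\ge\frac{1}{40(K+1)^2}\,.
\]
\end{proposition}

For two-atom return distributions, \eqref{eq:new} allows an error that decays faster than every power of $K$. No projection with either property can reach this accuracy on all such distributions, even in a single step.

Letting the atoms move is not enough either. Consider one state and one action, with reward $1$ with probability $v=1/(4K)$ and reward $0$ otherwise. The projection onto the quantiles of levels $(2i-1)/(2K)$ maps $\cT^\pi\delta_0$ back to $\delta_0$. This fixed point has $d_1$ error $v/(1-\gamma)$. A single atom at the mean has error at most the standard deviation, which is at most $\sqrt{v/(1-\gamma)}$. So $K$ bootstrapped quantiles are worse than one well-placed atom by a factor of at least $(4K(1-\gamma))^{-1/2}$.

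\subsection{Accumulation of projection errors}\label{sec:track}

We compare distributions using localised test functions that are nearly polynomial. Let $\cube(c,s)=\{y:\|y-c\|\le s\}$, and set
\[
\zeta=4m\exp\!\big(-2\lfloor n/(4m)\rfloor/82^2\big)\,.
\]
What matters about $\zeta$ is that it decays exponentially in $n$.

\begin{definition}
An \emph{$s$-bump} centred at $c$ is a measurable function $\psi:\R^m\to[0,1]$ that vanishes outside $\cube(c,s)$ and satisfies $|\psi-q|\le\zeta$ on $\cube(c,9s)$, for some polynomial $q$ of degree at most $n$.
\end{definition}

If $\psi$ is an $s$-bump, then $\psi\circ f_{r,\gamma}$ is an $(s/\gamma)$-bump. Thus, unlike the dyadic grid, the family of bumps is preserved by Bellman updates. Given a threshold $\theta$, define
\begin{equation}\label{eq:omega}
\omega(s)=2^m\!\!\sum_{j\ge0:\;2^js<B}\!\!\theta(2^js)\;+\;4\zeta\Big(1+\#\{j\ge0:2^js<B\}+\#\{j\ge0:\gamma^{-j}s<B\}\Big).
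\end{equation}

\begin{proposition}\label{prop:track}
Let $\theta$ be a threshold and let $(\cM_t)$ be any sequence of updates \eqref{eq:update}. Let $\eta_0=\mu_0$ be supported on $\cZ$, and put $\mu_{t+1}=\cM_t\mu_t$ and $\teta_{t+1}=\cM_t\eta_t$. Suppose that each $\eta^u_{t+1}$ is either $\teta^u_{t+1}$ or $\Pi_{\theta'}\teta^u_{t+1}$, for a threshold $\theta'\le\theta$ that may depend on $t$ and $u$. Then for all $t\ge1$, $u\in\cU$, $s>0$ and all $s$-bumps $\psi$,
\[
\mu_t^u\psi-\eta_t^u\psi\le\omega(s)\qquad\text{and}\qquad\mu_t^u\psi-\teta_t^u\psi\le\omega(s)\,.
\]
\end{proposition}

The bound does not grow with $t$, and the horizon multiplies only the exponentially small quantity $\zeta$. The proof distinguishes two cases. If the estimate has substantial mass near the bump, the cells there are small and the projection is almost exact on the bump. We then trace the error back one time step. If the estimate has little mass there, we bound the bump by one of twice the width, at a cost of $2^m\theta(s)$, and stay at the same time step. Only the second case is expensive, and it can occur only once per dyadic scale.

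\subsection{Comparison with the best approximation}\label{sec:oracle}

\begin{theorem}\label{thm:oracle}
There are constants $C_1,C_2$ with the following property. Let $h\le2B$ be a resolution, let $L=\lceil\log_2(4B/h)\rceil$, and suppose that
\begin{equation}\label{eq:degree}
n\ge C_1\log\frac{4B}{(1-\gamma)h}\,.
\end{equation}
Run the fixed-resolution algorithm with any sequence of updates \eqref{eq:update}, and let $\mu_t$ be the unprojected iterates with $\mu_0=\eta_0$. Then for every $t\ge0$, $u\in\cU$ and $k\ge1$,
\[
\cD(\eta_t^u,\mu_t^u)+\frac{\tau_h}{N}\,|\eta_t^u|\ \le\ e_k(\mu_t^u)+C_2\,kL\tau_h\,.
\]
\end{theorem}

Both the error and the memory used at $u$ are governed by the distribution at $u$ alone. It does not matter how many projections came before, or how hard the other pairs are to approximate. By the triangle inequality, Theorem~\ref{thm:oracle} also gives
\[
\cD(\eta_t^u,\eta_\pi^u)\le C\big(\cD(\mu_t^u,\eta_\pi^u)+e_k(\eta_\pi^u)+kL\tau_h\big)\,.
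\]
Finite-sample bounds for the unprojected iterates, such as those of \citet{PZZ24}, therefore carry over.

A different threshold gives a uniform guarantee on all quantiles.

\begin{proposition}\label{prop:quantiles}
Let $m=1$, let $\varepsilon\in(0,1)$, let $h\le B$ be a resolution, and put $L=\lceil\log_2(4B/h)\rceil$. Use the threshold equal to $1$ for $s\le h$ and to $\varepsilon/(4L^2)$ for $s>h$, with $n\ge C\log\frac{2L}{(1-\gamma)\varepsilon}$. Then, for any sequence of updates and all $t,u,z$, we have $|\eta_t^u|\le CnL^3/\varepsilon$ and
\[
F_{\mu_t^u}(z-h)-\varepsilon\ \le\ F_{\eta_t^u}(z)\ \le\ F_{\mu_t^u}(z+h)+\varepsilon\,.
\]
\end{proposition}

For $\varepsilon<1/2$, a fixed grid needs of order $B/h$ points to meet this guarantee even for Dirac measures.

\subsection{Stochastic approximation}\label{sec:sa}

We now assume the usual sampling conditions:
\begin{enumerate}
\item[(i)] the pair $u_t$ and the step sizes $\alpha_t(u)\in[0,1]$ are determined by the history before the $t$th transition, with $\alpha_t(u)=0$ for $u\ne u_t$, and given this history $(r_t,x_{t+1})$ has law $P(\cdot\,|\,u_t)$;
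\item[(ii)] for each $u$, almost surely $\sum_t\alpha_t(u)=\infty$, and $\sum_t\alpha_t(u)^2$ is bounded by a deterministic constant.
\end{enumerate}

\subsubsection{Policy evaluation}

\begin{theorem}\label{thm:eval}
Let $h_0\le2B$ be a resolution, let $L=\lceil\log_2(4B/h_0)\rceil$, and let $n$ satisfy \eqref{eq:degree} with $h=h_0$. Let $k\ge1$ and $K\ge C_2NLk$. Under (i) and (ii), Algorithm~\ref{alg:main} for the evaluation of $\pi$ satisfies, almost surely,
\[
\limsup_{t\to\infty}\ \max_{u}\ \cD(\eta_t^u,\eta_\pi^u)\ \le\ \max_u\ e_k(\eta_\pi^u)+K\tau_{h_0}\,.
\]
Moreover, every moment of $\eta_t^u$ of degree at most $n$ converges almost surely to the corresponding moment of $\eta_\pi^u$. The same conclusions hold for fixed-budget dynamic programming, in which $\cM_t=\cT^\pi$.
\end{theorem}

To compare with \eqref{eq:old}, take the Cram\'er setting with $B/(2K^3)<h_0\le B/K^3$ and the least admissible $n$. Placing $k$ equal atoms at the midpoint quantiles changes a distribution function by at most $1/(2k)$, so $e_k(\eta_\pi^u)\le B/(4k^2)$. Whenever $K\ge C_2NL$, the limiting squared error is therefore at most
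\[
C\,\frac{B}{K^2}\,\log^2K\,\log^2\frac{K}{1-\gamma}\,.
\]
The uniform distribution on $\cZ$ has $e_K\ge B/(12(K+1)^2)$ by \eqref{eq:uniform} below, so the rate $B/K^2$ cannot be improved. When the return distributions occupy a small part of $\cZ$, or are close to having few atoms, Theorem~\ref{thm:eval} gives correspondingly more.

\subsubsection{Q-learning}

The projection keeps the mean and never clips a target. This is enough to carry the result over to control.

\begin{theorem}\label{thm:control}
Let $m=1$, and run the Q-learning version of Algorithm~\ref{alg:main} under the assumptions of Theorem~\ref{thm:eval}. The means of $\eta_t$ are exactly the iterates of classical Q-learning, and converge almost surely to the optimal action values. If the optimal policy $\pi^*$ is unique, then almost surely the greedy policy is eventually $\pi^*$, and the conclusions of Theorem~\ref{thm:eval} hold with $\eta_{\pi^*}$ in place of $\eta_\pi$.
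\end{theorem}

\section{DISCUSSION}

The factor $1/(1-\gamma)$ in \eqref{eq:old} comes from charging each projection for its full error, over as many steps as the contraction takes to forget it. Our results show that this charge is avoidable. A projection may make a sizeable error at every step, provided that the error is invisible at coarser scales and involves little mass.

\subsection{Limits of the results}

With a fixed budget, we bound the error of every limit point of the iterates. We do not prove that the iterates converge to a single point, although their moments up to degree $n$ do. We do not know whether the logarithmic factors are necessary. The constants have not been optimised, $C_1$ is large, and arithmetic is assumed exact, so we make no claim about empirical performance. For vector-valued rewards, $N$ grows like the $m$th power of a logarithm.

\subsection{Function approximation}

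Our analysis is tabular. Its main step uses the fact that an update mixes shifted and scaled distributions with non-negative weights. Gradient updates to shared parameters lack this structure. Whether a similar guarantee holds for them is left open.

\section{CONCLUSION}

We have given temporal-difference and Q-learning algorithms that adapt their supports and preserve expected returns. With a polylogarithmic factor more atoms, they match the best finitely supported approximation of the true return distributions, up to a prescribed tolerance. In the tabular setting, bootstrapping over a long horizon and not knowing where the returns lie each cost only logarithmic factors in memory.

\newpage
\appendix
\section*{Appendix}

\section{Supporting results}

This section concerns single distributions and involves no updates. Throughout, $h\le2B$ is a resolution, $L=\lceil\log_2(4B/h)\rceil\ge1$ and $s_j=2^jh$. Thus $4B\le s_L<8B$.

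\subsection{Construction of bumps}

Put $n_0=\lfloor n/(4m)\rfloor$. For $y\in[-20,21]$, let $q_0(y)$ be the probability that a binomial variable with parameters $n_0$ and $(y+20)/41$ is at most $n_0/2$. This is a polynomial of degree at most $n_0$, with values in $[0,1]$ on that interval. Define
\[
S(y)=\begin{cases}1&y\le0,\\ q_0(y)&0<y<1,\\ 0&y\ge1.\end{cases}
\]
For $y\notin(0,1)$, the success probability differs from $1/2$ by at least $1/82$. Hoeffding's inequality gives $|S-q_0|\le\zeta/(4m)$ on $[-20,21]$.

\begin{lemma}\label{lem:bump}
Let $\psi$ be a product of at most $4m$ factors, each of the form $S(l(y))$ or $1-S(l(y))$ with $l:\R^m\to\R$ affine. If $\psi$ vanishes outside $\cube(c,s)$, and each $l$ satisfies $|l|\le20$ on $\cube(c,9s)$, then $\psi$ is an $s$-bump.
\end{lemma}

\begin{proof}
Replace $S$ by $q_0$ in every factor. The result is a polynomial of degree at most $4mn_0\le n$. On $\cube(c,9s)$ all factors lie in $[0,1]$ and each changes by at most $\zeta/(4m)$, so the product changes by at most $\zeta$.
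\end{proof}

We use three families of bumps. The hypotheses of Lemma~\ref{lem:bump} can be read off from the formulae.

\emph{Plateaus.} The function
\begin{equation}\label{eq:plateau}
\Psi(y)=\prod_{e=1}^mS\Big(\frac{y_e-c_e}{s}-1\Big)\,S\Big(\frac{c_e-y_e}{s}-1\Big)
\end{equation}
is a $2s$-bump centred at $c$, and equals $1$ on $\cube(c,s)$.

\emph{Partitions of unity.} Let $b(y)=S(y)-S(y+1)=S(y)(1-S(y+1))$. This vanishes outside $(-1,1)$, and its integer translates sum to $1$. For $i\in\mathbb Z^m$, put $b_{j,i}(y)=\prod_eb(y_e/s_j-i_e)$. For fixed $j$, the products $b_{j,i}\,b_{j+1,i'}$ sum to $1$ over $(i,i')$. Such a product is zero unless $\|s_ji-s_{j+1}i'\|\le3s_j$, and in that case it is an $s_j$-bump centred at $s_ji$.

\emph{Differences of steps.} For $m=1$ and $a\in\R$, let $\chi_\sigma(y)=S(2+(y-a)/\sigma)$. This equals $1$ for $y\le a-2\sigma$ and $0$ for $y\ge a-\sigma$. The function
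\begin{equation}\label{eq:steps}
\chi_\sigma-\chi_{2\sigma}=\chi_\sigma(1-\chi_{2\sigma})
\end{equation}
is a $2\sigma$-bump centred at $a-2\sigma$.

\subsection{A transport bound}

\begin{lemma}\label{lem:transport}
For distributions $\mu,\rho$ on $\cZ$, let $V_j=\sum_{i,i'}\big((\mu-\rho)(b_{j,i}\,b_{j+1,i'})\big)^+$. Then
\[
d_p^p(\mu,\rho)\le C\Big(h^p+\sum_{j=0}^{L-1}s_j^pV_j\Big)\,.
\]
\end{lemma}

\begin{proof}
Both measures have mass one, so the sum defining $V_j$ equals $2V_j$ if positive parts are replaced by absolute values.

Associate with $\mu$ a Markov chain of labels $i_L,i_{L-1},\dots,i_0$ in which $(i_j,i_{j+1})=(i,i')$ with probability $\mu(b_{j,i}\,b_{j+1,i'})$. These pair laws are consistent, since each gives $i_j=i$ probability $\mu b_{j,i}$. The law of $hi_0$ is within $d_p$-distance $h$ of $\mu$: draw $y\sim\mu$, and then draw $i$ with probability $b_{0,i}(y)$. Summing the steps of the chain gives $\|hi_0-s_ji_j\|\le3s_j$. Construct the corresponding chain for $\rho$.

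Couple the two chains maximally at level $L$. Whenever their labels agree at level $j+1$, couple the next transition maximally. Otherwise let them move independently. They disagree at level $L$ with probability at most $V_{L-1}$. Both end points lie within $h$ of $\cZ$, so they are always at most $B+2h\le12s_{L-1}$ apart.

Fix $j<L$. Write $\mu_{ii'}$, $\mu_{i'}$ and $\mu_{i|i'}$ for the joint, marginal and conditional probabilities at levels $(j,j+1)$, and similarly for $\rho$. When $\mu_{i'},\rho_{i'}>0$,
\[
\mu_{i'}\,|\mu_{i|i'}-\rho_{i|i'}|\le|\mu_{ii'}-\rho_{ii'}|+\rho_{i|i'}\,|\mu_{i'}-\rho_{i'}|\,.
\]
The probability of agreement at level $j+1$ followed by disagreement at level $j$ is therefore at most
\[
\sum_{i'}\min(\mu_{i'},\rho_{i'})\cdot\tfrac12\sum_i|\mu_{i|i'}-\rho_{i|i'}|\le2V_j\,.
\]
On this event the end points are at most $6s_{j+1}=12s_j$ apart. If none of the events considered occurs, the end points coincide. Summing the costs and using the triangle inequality for $d_p$ proves the lemma.
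\end{proof}

\subsection{Mass away from the atoms of a competitor}

Let $\nu$ be a distribution with at most $k$ atoms, and let $\Delta(y)$ be the distance from $y$ to the nearest atom of $\nu$. The function $\Delta$ is $1$-Lipschitz. When $m=1$, put
\[
G_{\rho,\lambda}(z)=F_\rho\big(z+\Delta(z)/\lambda\big)-F_\rho\big(z-\Delta(z)/\lambda\big)\,.
\]

\begin{lemma}\label{lem:far}
Let $\rho$ be a distribution on $\cZ$ and let $\lambda\ge16$. Then
\begin{equation}\label{eq:farW}
\sum_{j\ge0}s_j^p\,\rho\{\Delta\ge\lambda s_j\}\le\frac2\lambda\,d_p^p(\rho,\nu)\,.
\end{equation}
If $m=1$, then also
\begin{equation}\label{eq:farC}
\int_\R G_{\rho,\lambda}^2\,\dd z\le\frac{128}{\lambda}\,\ell_2^2(\rho,\nu)\,,\qquad
\int_\cZ\min\{1,h/\Delta\}\,\dd z\le4kLh\,.
\end{equation}
\end{lemma}

\begin{proof}
For each $y$, the sum of $s_j^p$ over those $j$ with $s_j\le\Delta(y)/\lambda$ is at most $2(\Delta(y)/\lambda)^p$. Since $\int\Delta^p\,\dd\rho\le d_p^p(\rho,\nu)$, this proves \eqref{eq:farW}.

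Let $m=1$. The function $F_\nu$ takes the same value at the two points $z\pm\Delta(z)/2$, so
\[
G_{\rho,2}(z)\le|F_\rho-F_\nu|\big(z+\Delta(z)/2\big)+|F_\rho-F_\nu|\big(z-\Delta(z)/2\big)\,.
\]
The maps $z\mapsto z\pm\Delta(z)/2$ are piecewise linear with slope at least $1/2$. Changing variables gives $\int G_{\rho,2}^2\,\dd z\le8\,\ell_2^2(\rho,\nu)$.

By Fubini's theorem, $\int G_{\rho,\lambda}^2\,\dd z=\iint\Lambda_\lambda(y,y')\,\rho(\dd y)\rho(\dd y')$. Here $\Lambda_\lambda(y,y')$ is the Lebesgue measure of the set of $z$ for which both $y$ and $y'$ lie in $(z-\Delta(z)/\lambda,\,z+\Delta(z)/\lambda]$. Suppose that this set is non-empty. Each $z$ in it has $0<\Delta(z)\le2\Delta(y)$. Hence
\[
\Lambda_\lambda(y,y')\le4\Delta(y)/\lambda\,,\qquad|y-y'|\le4\Delta(y)/\lambda\le\Delta(y)/4\,.
\]
Now take any $z$ with $|z-y|\le\Delta(y)/8$. It is within $3\Delta(y)/8$ of both $y$ and $y'$, while $\Delta(z)/2\ge7\Delta(y)/16$. Thus $\Lambda_2(y,y')\ge\Delta(y)/4$. It follows that $\Lambda_\lambda\le(16/\lambda)\Lambda_2$ everywhere, which proves the first bound in \eqref{eq:farC}.

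For the second bound, each atom of $\nu$ contributes at most $2\int_0^B\min\{1,h/y\}\,\dd y\le2h(1+L)\le4Lh$.
\end{proof}

\subsection{Counting cells}

\begin{lemma}\label{lem:count}
In either setting, for every distribution $\rho$ on $\cZ$, every $k\ge1$ and every $\lambda\ge16$,
\[
\tau_hM_h(\rho)\le C\big(\lambda^{-1}e_k(\rho)+\lambda^mkL\tau_h\big)\,.
\]
\end{lemma}

\begin{proof}
Fix $\nu$ with at most $k$ atoms. It suffices to prove the bound with $\cD(\rho,\nu)$ in place of $e_k(\rho)$.

\emph{Wasserstein setting.} Every cell has side at least $h$. At most $2^m$ cells of side at least $s_L$ meet $\cZ$, and every smaller cell has a heavy parent with side among $s_1,\dots,s_L$. Therefore
\begin{equation}\label{eq:cells}
M_h(\rho)\le2^m\big(1+\#\{\text{heavy cubes with side among }s_1,\dots,s_L\}\big)\,.
\end{equation}
At most $C\lambda^mk$ cubes $I$ of side $s_j$ have a point of $\{\Delta<\lambda s_j\}$ in $3I$. Every other heavy cube of that side has $3I\subseteq\{\Delta\ge\lambda s_j\}$ and $\rho(3I)>(h/s_j)^p$. Each point lies in $3^m$ of the sets $3I$, so there are at most $3^m(s_j/h)^p\rho\{\Delta\ge\lambda s_j\}$ such cubes. Sum over $j$ and apply \eqref{eq:farW}.

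\emph{Cram\'er setting.} Let $w(z)\ge h$ be the length of the cell containing $z$. At most two cells meet $\cZ$ without being contained in it, so $M_h(\rho)\le2+\int_\cZ w(z)^{-1}\dd z$. The parent of the cell containing $z$ is heavy, which gives
\[
\rho\big((z-4w(z),\,z+4w(z))\big)^2>\frac{h}{2w(z)}\,.
\]
If $4w(z)\le\Delta(z)/\lambda$, it follows that $h/w(z)\le2G_{\rho,\lambda}(z)^2$. Otherwise $h/w(z)\le4\lambda\min\{1,h/\Delta(z)\}$. Integrate and apply \eqref{eq:farC}.
\end{proof}

\section{Proofs of results in Section~\ref{sec:analysis}}

\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $U$ be the uniform distribution on $[0,1]$. The atoms of a distribution $\nu$ with $|\nu|\le K$ cut $(0,1)$ into at most $K+1$ open intervals, on each of which $F_\nu$ is constant. An interval of length $g$ contributes at least $g^3/12$ to $\ell_2^2(\nu,U)$. By convexity,
\begin{equation}\label{eq:uniform}
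\ell_2^2(\nu,U)\ge\frac{1}{12(K+1)^2}\,.
\end{equation}

Suppose that $\Pi$ is a non-expansion, and let $\xi=\sup_y\ell_2(\Pi\delta_y,\delta_y)\le1$. Then $\ell_2(\Pi U,\delta_y)\le\ell_2(U,\delta_y)+\xi$. Since $F_U=\int_0^1F_{\delta_y}\dd y$, the bias--variance identity gives
\[
\ell_2^2(\Pi U,U)=\int_0^1\big(\ell_2^2(\Pi U,\delta_y)-\ell_2^2(U,\delta_y)\big)\dd y\le2\xi+\xi^2\le3\xi\,.
\]
By \eqref{eq:uniform}, $\xi\ge1/(36(K+1)^2)$, so some Dirac measure has the stated property.

Suppose instead that $\Pi$ is monotone. The function $F_{\Pi U}$ equals a constant $c$ on some interval $(a,a+g)\subseteq(0,1)$ with $g\ge1/(K+1)$.

If $c\ge a+g/2$, take $v=a+g/4$ and $\nu=v\delta_0+(1-v)\delta_v$. Then $F_\nu\ge F_U$, so $F_{\Pi\nu}\ge c\ge F_\nu+g/4$ on $(a,v)$.

If $c<a+g/2$, take $v=a+3g/4$ and $\nu=v\delta_v+(1-v)\delta_1$. Then $F_\nu\le F_U$, so $F_{\Pi\nu}\le c\le F_\nu-g/4$ on $(v,a+g)$.

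In both cases $\ell_2(\Pi\nu,\nu)\ge(g/4)^{3/2}\ge1/(40(K+1)^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:track}}

All the measures involved are supported on $\cZ$. Projections preserve integrals of polynomials of degree at most $n$, and these polynomials are closed under composition with $f_{r,\gamma}$. By induction on $t$,
\begin{equation}\label{eq:moments}
\mu_t^uq=\teta_t^uq=\eta_t^uq\qquad\text{for every polynomial $q$ of degree at most $n$.}
\end{equation}
Each term of \eqref{eq:omega} is non-increasing in $s$. We have $\omega(s)=4\zeta$ for $s\ge B$, while for $s<B$,
\begin{equation}\label{eq:recursions}
\omega(s)\ge\omega(s/\gamma)+4\zeta\,,\qquad\omega(s)\ge\omega(2s)+2^m\theta(s)+4\zeta\,.
\end{equation}

\emph{Patches.} Let $\psi$ be an $s$-bump with centre $c$ and approximating polynomial $q$. Let $w$ be the power of two in $[4s,8s)$, and let $\mathcal I$ be the set of dyadic cubes of side $w$ that meet $\cube(c,s)$. These cubes lie inside $\cube(c,9s)$. Define $\phi=q$ on their union and $\phi=0$ elsewhere. Then $|\phi-\psi|\le\zeta$ everywhere, and $|\phi-q|\le\zeta$ on $\cube(c,9s)$. We call any function obtained in this way an \emph{$s$-patch}.

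We prove by induction on $t$ that
\begin{equation}\label{eq:hyp}
(\mu_t^u-\eta_t^u)\phi\le\omega(s)-2\zeta\qquad\text{for all $u$, all $s>0$ and all $s$-patches $\phi$,}
\end{equation}
and that the same holds with $\teta_t^u$ in place of $\eta_t^u$ when $t\ge1$. At any given time and scale, \eqref{eq:hyp} implies the bound $\omega(s)$ for all $s$-bumps, so this suffices. The case $t=0$ holds because $\mu_0=\eta_0$.

\emph{Large scales.} Let $s\ge B$. If $\cube(c,s)$ misses $\cZ$, then $|\phi|\le\zeta$ on $\cZ$. Otherwise $\cZ\subseteq\cube(c,2s)$, and $|\phi-q|\le\zeta$ on $\cZ$. In both cases \eqref{eq:moments} bounds the left side of \eqref{eq:hyp} by $2\zeta=\omega(s)-2\zeta$. This applies at all times, both before and after projection.

\emph{The update.} Assume \eqref{eq:hyp} at time $t$, and let $s<B$. By \eqref{eq:update},
\[
(\mu_{t+1}^u-\teta_{t+1}^u)\phi=(1-\alpha_t(u))(\mu_t^u-\eta_t^u)\phi+\alpha_t(u)\int(\mu_t^{u'}-\eta_t^{u'})(\phi\circ f_{r,\gamma})\,P_t(\dd r,u'\,|\,u)\,.
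\]
The function $\phi\circ f_{r,\gamma}$ is within $\zeta$ of the $(s/\gamma)$-bump $\psi\circ f_{r,\gamma}$. The integrand is therefore at most $\omega(s/\gamma)+2\zeta\le\omega(s)-2\zeta$, by \eqref{eq:recursions}. Hence
\begin{equation}\label{eq:pre}
(\mu_{t+1}^u-\teta_{t+1}^u)\phi\le\omega(s)-2\zeta\,.
\end{equation}

\emph{The projection.} Abbreviate $\mu=\mu_{t+1}^u$, $\teta=\teta_{t+1}^u$ and $\eta=\eta_{t+1}^u$. If $\eta=\teta$, there is nothing more to prove. Otherwise $\eta=\Pi_{\theta'}\teta$, and the words heavy, light and cell refer to $\teta$ and $\theta'$. We use a second induction, on $\#\{j\ge0:2^js<B\}$, whose base is the case of large scales. So let $s<B$, and assume \eqref{eq:hyp} at time $t+1$ and scale $2s$.

Suppose first that every cube in $\mathcal I$ is heavy. A cell cannot contain a heavy cube. Each cell is thus either contained in a cube of $\mathcal I$ or disjoint from all of them. So $\phi$ is a polynomial of degree at most $n$ on every cell, and $\eta\phi=\teta\phi$. The claim follows from \eqref{eq:pre}.

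Suppose instead that some $I\in\mathcal I$ is light, so that $\teta(3I)\le\theta'(w)\le\theta(s)$. The set $\cube(c,2s)$ is contained in $3I$, and meets at most $2^m$ dyadic cubes $I'$ of side $w$. Each such $I'$ lies in $3I$, and is either a union of cells or contained in a single cell $I''$. In the first case, $\eta(I')=\teta(I')\le\theta(s)$. In the second, $\eta(I')\le\eta(I'')=\teta(I'')\le\theta'(|I''|)\le\theta(s)$. Therefore
\[
\eta\big(\cube(c,2s)\big)\le2^m\theta(s)\,.
\]
Let $\Psi$ be the plateau \eqref{eq:plateau}. It is a $2s$-bump supported in $\cube(c,2s)$, and $\Psi\ge\psi\ge0$. By the second induction and \eqref{eq:recursions},
\[
(\mu-\eta)\phi\ \le\ \mu\Psi+2\zeta\ \le\ \eta\Psi+\omega(2s)+2\zeta\ \le\ 2^m\theta(s)+\omega(2s)+2\zeta\ \le\ \omega(s)-2\zeta\,.
\]
This completes both inductions. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We first convert the bound on bumps into a bound on distribution functions.

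\begin{lemma}\label{lem:cdf}
Let $m=1$. Let $\mu,\rho$ be distributions on $\cZ$ with $(\mu-\rho)\psi\le\omega(s)$ for all $s>0$ and all $s$-bumps $\psi$. For $0<s\le B$, put $\Omega(s)=\sum_{j\ge0:\,2^js<3B}\omega(2^{j+1}s)$. Then for all $z\in\R$,
\[
F_\mu(z-s)-\Omega(s)\le F_\rho(z)\le F_\mu(z+s)+\Omega(s)\,.
\]
\end{lemma}

\begin{proof}
Let $z\in\cZ$, and use the steps $\chi_\sigma$ of \eqref{eq:steps} with $a=z+2s$. Then $\chi_s$ equals $1$ on $(-\infty,z]$ and $0$ on $[z+s,\infty)$. Also, $\chi_\sigma$ vanishes on $\cZ$ when $\sigma\ge3B$. On $\cZ$, the function $\chi_s$ is therefore the sum of the bumps $\chi_\sigma-\chi_{2\sigma}$ over $\sigma=2^js<3B$. It follows that
\[
F_\mu(z)\le\mu\chi_s\le\rho\chi_s+\Omega(s)\le F_\rho(z+s)+\Omega(s)\,.
\]
Reflections of bumps are bumps. The same argument thus gives $\mu([z,\infty))\le\rho((z-s,\infty))+\Omega(s)$, and hence $F_\rho(z-s)\le F_\mu(z)+\Omega(s)$. Both conclusions are trivial for $z\notin\cZ$. Shifting $z$ gives the statement.
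\end{proof}

The next lemma is used for both the fixed-resolution and the fixed-budget algorithms.

\begin{lemma}\label{lem:main}
There are constants $C_0\ge2^m$ and $C_1$ with the following property. In the situation of Proposition~\ref{prop:track}, let $\theta=\theta_h$ with $h\le2B$, and assume \eqref{eq:degree}. Let $t\ge1$, $\mu=\mu_t^u$ and $\rho\in\{\eta_t^u,\teta_t^u\}$. Then for every $k\ge1$,
\[
\max\big\{\cD(\rho,\mu),\ \tau_hM_h(\rho),\ \tau_hM_{h/2}(\rho)\big\}\le\tfrac12e_k(\mu)+C_0kL\tau_h\,.
\]
\end{lemma}

\begin{proof}
Let $h\le s\le8B$. The first term of \eqref{eq:omega} is a geometric sum, and is at most $C\theta_h(s)$. Since $\log(1/\gamma)\ge1-\gamma$, the second term is at most $16\zeta L/(1-\gamma)$. We have $L\le4B/h$, and $\zeta$ decays exponentially in $n$. For $C_1$ large enough, \eqref{eq:degree} therefore makes the second term at most $\theta_h(8B)$. Thus
\begin{equation}\label{eq:omegasmall}
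\omega(s)\le C\theta_h(s)\qquad\text{for }h\le s\le8B\,.
\end{equation}
Fix $\lambda\ge16$ and a distribution $\nu$ with at most $k$ atoms. We claim that
\begin{equation}\label{eq:error}
\cD(\rho,\mu)\le C\big(\lambda^{-1}\cD(\mu,\nu)+\lambda^mkL\tau_h\big)\,.
\end{equation}

In the Wasserstein setting, we bound the quantities $V_j$ of Lemma~\ref{lem:transport}. At most $C\lambda^mk$ non-zero products $b_{j,i}\,b_{j+1,i'}$ have $\Delta(s_ji)\le(\lambda+1)s_j$. By Proposition~\ref{prop:track} and \eqref{eq:omegasmall}, each of them contributes at most $C(h/s_j)^p$. The other products are supported in $\{\Delta\ge\lambda s_j\}$ and sum to at most $1$, so together they contribute at most $\mu\{\Delta\ge\lambda s_j\}$. Hence
\[
s_j^pV_j\le C\lambda^mkh^p+s_j^p\,\mu\{\Delta\ge\lambda s_j\}\,.
\]
Lemma~\ref{lem:transport} and \eqref{eq:farW} now give \eqref{eq:error}.

In the Cram\'er setting, Lemma~\ref{lem:cdf} and \eqref{eq:omegasmall} give
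\[
F_\mu(z-s)-C\sqrt{h/s}\ \le\ F_\rho(z)\ \le\ F_\mu(z+s)+C\sqrt{h/s}
\]
for $h\le s\le B$. These inequalities hold trivially for $s<h$ and for $s>B$. Taking $s=\Delta(z)/\lambda$ yields
\[
|F_\rho(z)-F_\mu(z)|\le G_{\mu,\lambda}(z)+C\sqrt{\lambda\min\{1,h/\Delta(z)\}}\,.
\]
Squaring, integrating over $\cZ$ and applying \eqref{eq:farC} gives \eqref{eq:error}.

Take the infimum over $\nu$ in \eqref{eq:error}. Since $\cD$ is a power of a metric, $e_k(\rho)\le C(e_k(\mu)+\cD(\rho,\mu))$. Apply Lemma~\ref{lem:count} at the resolutions $h$ and $h/2$. Halving $h$ changes $\tau_h$ by a constant factor and replaces $L$ by $L+1\le2L$. All three quantities in the statement are thus at most $C'(\lambda^{-1}e_k(\mu)+\lambda^mkL\tau_h)$, with $C'$ independent of $\lambda$. Choose $\lambda=\max\{16,2C'\}$.
\end{proof}

To prove Theorem~\ref{thm:oracle}, set $C_2=2C_0$. If the pair $u$ has not yet been updated, then $\eta_t^u=\mu_t^u$ is a Dirac measure and the bound is immediate. Neither $\eta_t^u$ nor $\mu_t^u$ changes between updates of $u$, so we may otherwise assume that $\eta_t^u=\Pi_{\theta_h}\teta_t^u$. Then $|\eta_t^u|\le NM_h(\teta_t^u)$. Add the bounds of Lemma~\ref{lem:main} for $\cD(\eta_t^u,\mu_t^u)$ and $\tau_hM_h(\teta_t^u)$. \qed

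\subsection{Proof of Proposition~\ref{prop:quantiles}}

Put $\vartheta=\varepsilon/(4L^2)$. The sum $\Omega(h)$ has at most $L$ terms, each at most $2L\vartheta+16\zeta L/(1-\gamma)$. The condition on $n$ ensures that $16\zeta L^2/(1-\gamma)\le\varepsilon/2$, so $\Omega(h)\le\varepsilon$. Proposition~\ref{prop:track} and Lemma~\ref{lem:cdf} give the bounds on $F_{\eta_t^u}$.

There are at most $3/\vartheta$ heavy intervals of each length. The argument for \eqref{eq:cells} shows that at most $2+6L/\vartheta$ cells have positive mass. Each of them carries at most $n+1$ atoms. \qed

\subsection{Proofs of Theorems~\ref{thm:eval} and~\ref{thm:control}}

We use two results of \citet{T94}, both valid under (i) and (ii). First, if $W_{t+1}=(1-\alpha_t(u))W_t+\alpha_t(u)\xi_t$, where the $\xi_t$ are uniformly bounded martingale differences, then $W_t\to0$ almost surely. Second, classical Q-learning with bounded rewards converges almost surely to the optimal action values.

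In the control case, let $Q_t(u)$ be the mean of $\eta_t^u$. The projection preserves means, so
\[
Q_{t+1}(u_t)=(1-\alpha_t(u_t))\,Q_t(u_t)+\alpha_t(u_t)\big(r_t+\gamma\max_aQ_t(x_{t+1},a)\big)\,.
\]
This proves the first claim of Theorem~\ref{thm:control}. If the optimal policy is unique, each state has a unique optimal action, and so the greedy policy $\pi_t$ is eventually $\pi^*$, almost surely. In that case write $\pi=\pi^*$. In the evaluation case write $\pi_t=\pi$. The rest of the proof covers both.

\begin{lemma}\label{lem:exact}
Let $(\cM_t)$ be the updates made by the algorithm. Almost surely, for every $t_0\ge0$, the unprojected iterates started from $\mu_{t_0}=\eta_{t_0}$ satisfy $\cD(\mu_t^u,\eta_\pi^u)\to0$ for all $u$.
\end{lemma}

\begin{proof}
There are countably many values of $t_0$, so we may fix one. On $\cZ$ we have $d_p^p\le B^{p-1}d_1$ and, when $m=1$, $\ell_2^2\le d_1$. It thus suffices to show that $D=\limsup_t\max_ud_1(\mu_t^u,\eta_\pi^u)$ is zero. For dynamic programming, this holds because $\cT^\pi$ is a $\gamma$-contraction in the maximum of the $d_1$ distances.

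In the sample-based case, let $\mathcal G$ be the set of $1$-Lipschitz functions on $\cZ$ that vanish at its centre. Fix $g\in\mathcal G$ and $u\in\cU$, and put $X_t=(\mu_t^u-\eta_\pi^u)g$. Then
\[
X_{t+1}=(1-\alpha_t(u))X_t+\alpha_t(u)(Y_t+\xi_t)\,,\qquad Y_t=\big((\cT^{\pi_t}\mu_t)^u-\eta_\pi^u\big)g\,.
\]
Here $\xi_t$ is the integral of $g$ against the sampled target, minus its conditional expectation, and $\xi_t=0$ when $u_t\ne u$. These are uniformly bounded martingale differences. Define $W_t$ as above with $W_{t_0}=0$, so that $W_t\to0$ almost surely.

The sequence $X_t-W_t$ follows the same recursion as $X_t$ without the term $\xi_t$. Since $\sum_t\alpha_t(u)=\infty$, we obtain $\limsup_t|X_t|\le\limsup_t|Y_t|$. Eventually $\pi_t=\pi$. From then on $|Y_t|\le\gamma\max_{u'}d_1(\mu_t^{u'},\eta_\pi^{u'})$, because $\eta_\pi=\cT^\pi\eta_\pi$ and $g\circ f_{r,\gamma}$ is $\gamma$-Lipschitz. Hence $\limsup_t|X_t|\le\gamma D$ almost surely.

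This holds simultaneously for all $u$ and all $g$ in a countable dense subset of $\mathcal G$. The set $\mathcal G$ is compact in the uniform norm, so the bound is uniform over $g$. Kantorovich--Rubinstein duality now gives $D\le\gamma D$. Since $D\le B$, we conclude that $D=0$.
\end{proof}

Work on the event of Lemma~\ref{lem:exact}. Taking $t_0=0$ and using \eqref{eq:moments} proves the claim about moments.

The algorithm uses only finitely many resolutions, all in $[h_0,2B]$. Let $h$ be the largest one that it uses infinitely often, and choose $t_0$ after which no larger one is used. From time $t_0$ onwards, every projection has a threshold at most $\theta_h$. Condition \eqref{eq:degree} holds for $h$ because it holds for $h_0$, and $\lceil\log_2(4B/h)\rceil\le L$. Lemma~\ref{lem:main} therefore applies to the unprojected iterates $\mu_t$ started from $\eta_{t_0}$.

Let $E=\max_ue_k(\eta_\pi^u)$. Since $\cD$ is a power of a metric, Lemma~\ref{lem:exact} gives $e_k(\mu_t^u)\to e_k(\eta_\pi^u)$ and $\cD(\eta_t^u,\mu_t^u)-\cD(\eta_t^u,\eta_\pi^u)\to0$. Hence
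\begin{align}
\limsup_t\ \max_u\ \cD(\eta_t^u,\eta_\pi^u)&\le\tfrac12E+C_0kL\tau_h\,,\label{eq:finalerror}\\
\limsup_t\ \max_u\ \tau_hM_{h/2}(\teta_t^u)&\le\tfrac12E+C_0kL\tau_h\,.\label{eq:finalcount}
\end{align}

If $h=h_0$, then \eqref{eq:finalerror} gives the required bound, because $C_0kL\le K$.

If $h>h_0$, then line~\ref{line:h} rejects the resolution $h/2$ infinitely often. At each rejection, the distribution being projected has $M_{h/2}>K/N\ge2C_0kL$. By \eqref{eq:finalcount},
\[
2C_0kL\tau_h\le\tfrac12E+C_0kL\tau_h\,,
\]
so $C_0kL\tau_h\le E/2$. The right side of \eqref{eq:finalerror} is then at most $E$. This completes the proofs of both theorems. \qed

\end{document}
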